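# Model Inference for Kripke Structures from Samples that Reach Only the States of Small In-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sindhu's IKL algorithm infers a deterministic Kripke structure from a stream of test cases and output queries. It is guaranteed to succeed once the test cases reach every live state of every one-bit projection. We show that they need only reach those live states that have fewer incoming transitions than there are input symbols. Any number $d$ of other states may be missed, at a cost polynomial in $d$. The algorithm is randomised, and the case $d=0$ is the original theorem.

We also prove that the condition is sharp. Over a fixed alphabet, missing a single state of small in-degree can force every learner to make $2^{\Omega(d)}$ queries. Finally, with high probability, every hypothesis of our algorithm has fewer than twice as many states as the target.

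## 1 Introduction

Learning-based testing alternates between inferring a model of a black-box system and checking that model to obtain new test cases. The IKL algorithm of Sindhu [15] performs the inference for deterministic Kripke structures. It learns one DFA for each output bit and forms their product. Its main theorem [15, Theorem 4.2.6, with Theorem 5.4] says that the result is exact once the test cases contain a *live complete* set for each bit. The tester must therefore find every live state before the learner promises anything.

In this paper we describe an algorithm, DKL (Deficit-based Kripke Learning), that reaches the same conclusion from a weaker hypothesis. We also show that the new hypothesis cannot be relaxed by even one state.

The rest of Section 1 describes the model, the results and earlier work. Section 2 fixes notation, and Section 3 presents the architecture of DKL. Section 4 proves that it learns the family of DFA, and Section 5 treats their product. Section 6 contains the lower bounds. Section 7 derives complete test suites, and Section 8 concludes.

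### 1.1 Learning from Samples and Queries

The target has $\sigma$ input symbols and $k$ output bits. The learner receives input strings $s_1,s_2,\dots$ and produces a hypothesis after each one. The strings may depend on earlier hypotheses, as they do when a model checker generates them. The learner may ask for the output that the target shows after any input string. It has no equivalence oracle.

### 1.2 Learning with Less Coverage

The average in-degree of a state is $\sigma$. Call a state *deficient* if its in-degree is smaller.

**Coverage.** Suppose that, in each projection, the sample reaches all live deficient states. Suppose also that it misses at most $d$ live states, each within $\rho$ steps of a reached state. One can always take $\rho=d$. Given $d$ and $\rho$, DKL then learns every projection exactly with high probability (Theorem 4.3.1). Compared with a live complete sample, the number of queries grows by a factor of order $\sigma\rho d$ times a logarithm. Exhaustively extending the sample would cost a factor of $\sigma^{\rho}$.

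**Hypothesis size.** With high probability, every product hypothesis has fewer than $2n$ states, where $n$ is the size of the minimal target (Theorem 5.1). The learner does not know $n$.

**Sharpness.** If one deficient state may be missed, then $2^{\Omega(d)}$ queries are necessary. This holds over a fixed alphabet, for randomised learners, and for queries of unlimited length (Theorem 6.1.3). Our query bound is also optimal, up to a logarithm, in its dependence on the alphabet size, the sample size and the number of states (Proposition 6.2.1).

### 1.3 Literature Survey

Live complete sets and the ID algorithm are due to Angluin [2], who also proved query lower bounds in this model. Incremental versions appear in [13, 15]. Several other conditions are known to make equivalence queries unnecessary.

- Every state lies within $\rho$ steps of the sample. This idea goes back to the W-method [4, 18]. Vaandrager and Melse [17] isolated it as a fault domain, and Kocsis et al. [7] treat it for automata with effects. The cost is exponential in $\rho$.
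- The sample spans the state space of a weighted automaton for the target [6].
- A known set of suffixes separates all states [6, 9].
- The target is a permutation automaton of bounded size [14].

Example 2.3 is learned by DKL in polynomial time from one short string, while none of these results gives such a bound from that string.

Random walks cover undirected and Eulerian graphs in polynomial time [1], and they have been analysed as a method of protocol testing [10]. Appending random words to access strings is an established heuristic [16], and it is the mechanism we use. Our contribution is an exactness guarantee for arbitrary automata under a one-sided condition on the missed states, together with a proof that the condition is sharp.

Output-decomposed learning is also studied in [8, 11]. Oversized intermediate products are observed in [15, Section 7] and by Moerman [11], who reports a hypothesis of 58128 states for a target of 202. We know of no earlier bound on this growth for a learner whose query count is polynomial in the sizes of the projections.

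Our main lower bound adapts Moore's combination locks [12]. Its position tags are similar in spirit to synchronization strings [5].

## 2 Mathematical Preliminaries and Notation

Let $\Sigma$ be an alphabet of size $\sigma$, and let $\varepsilon$ be the empty string. A $k$-bit deterministic Kripke structure is a tuple $\mathcal A=(Q,\Sigma,\delta,q_0,\lambda)$ with $\delta:Q\times\Sigma\to Q$ and $\lambda:Q\to\{0,1\}^k$. We write $q\cdot w$ for the state reached from $q$ by the string $w$. A query on $w$ returns $\lambda(q_0\cdot w)$. Targets are finite, and all their states are reachable.

The *projection* $\mathcal A_c$ is the DFA that keeps only output bit $c$. An automaton is *canonical* if its states are reachable and pairwise inequivalent. Let $n$ and $n_c$ be the numbers of states of the canonical forms of $\mathcal A$ and $\mathcal A_c$, and put $n_*=n_1+\dots+n_k$.

A state of a DFA is *live* if an accepting state can be reached from it, and *dead* otherwise. A set $P$ of strings *reaches* $q$ if $q_0\cdot u=q$ for some $u\in P$. It is *live complete* if it reaches every live state. For a sample $S$, the set $\mathit{Pref}(S)$ consists of $\varepsilon$ and all prefixes of strings in $S$.

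**2.1. Definition.** The *in-degree* of a state $q$ is the number of pairs $(p,a)\in Q\times\Sigma$ with $p\cdot a=q$, loops included. The state is *deficient* if its in-degree is less than $\sigma$.

**2.2. Definition.** A sample $S$ is *$(d,\rho)$-deficit complete* for a DFA if:

(i) $\mathit{Pref}(S)$ reaches every live deficient state;

(ii) at most $d$ live states are not reached by $\mathit{Pref}(S)$;

(iii) each of these can be reached in at most $\rho$ steps from a state that $\mathit{Pref}(S)$ reaches.

Condition (iii) follows from (ii) when $\rho\ge d$. A sample containing a live complete set is deficit complete with $d=0$.

Saturating up/down counters have no deficient states. Neither do bounded stacks and queues that ignore impossible operations. For such systems the empty sample satisfies (i), whatever the outputs are.

**2.3. Example.** Let $\Sigma=\{0,1\}$. The automaton first reads a key $x\in\Sigma^h$, going to a dead state on any mistake and to a state $y_1$ on success. In each state $y_i$, for $1\le i\le m$, one letter leads to $y_{\min(i+1,m)}$ and the other to $y_{\max(i-1,1)}$. The assignment of letters may vary arbitrarily with $i$. Only $y_m$ is accepting.

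No $y_i$ is deficient, so $\{x\}$ is $(m,m)$-deficit complete. By contrast, a live complete or spanning sample must contain an accepted string, which has length at least $h+m-1$. Exhaustive extension of $x$ needs depth $m-1$. A suffix separating $y_1$ from $y_2$ has length at least $m-2$.

Some bound such as $d$ must be supplied to the learner. A one-letter cycle has no deficient state, and finitely many queries cannot distinguish the empty language from every long cycle.

## 3 Architecture of the DKL Algorithm

DKL has three components: random completion of the sample, one observation table $(P_c,E_c)$ for each output bit, and a checked product construction. Its parameters are integers $d\ge0$ and $\rho\ge1$ and an error probability $\eta\in(0,1)$. Put
$$T=2\sigma\rho d .$$
To draw a *random suffix*, choose a length uniformly from $\{1,\dots,T\}$, and then choose a uniformly random string of that length.

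Write $S_t=\{s_1,\dots,s_t\}$, and define
$$N_t=|\mathit{Pref}(S_t)|,\qquad J_t=\Big\lceil 2T\ln\frac{k(N_t+d)}{\eta}\Big\rceil .$$
When $d=0$ we have $J_t=0$, and no suffix is drawn.

**Algorithm DKL.** Start with $P_c=E_c=\{\varepsilon\}$ for all $c$. For $t=0,1,\dots,l$:

1. If $t>0$, read $s_t$.
2. For each $u\in\mathit{Pref}(S_t)$, draw fresh independent random suffixes $w$ until $J_t$ have been drawn for $u$ in total. Add $u$ and the strings $uw$ to every $P_c$.
3. Make every table stable (Section 4.1).
4. Build the product of the resulting DFA (Section 5).
5. Output the DFA $M_t^1,\dots,M_t^k$ and their product $H_t$.

Answers to queries are cached. Step 4 may add a string to a table and make the table stable again. It does so only when that string violates condition (T2) below.

## 4 Incremental Learning of DFA Families

We first review the table algorithm. We then analyse the completion step and combine the two.

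### 4.1 The Table Algorithm

This subsection is a variant of Angluin's constructions [2, 3]. We include it to keep the proof self-contained.

Fix $c$ and write $(P,E)$ for its table. For a string $u$, let $\mathit{row}(u)\in\{0,1\}^E$ have as its entry at $e$ the $c$-th bit of $\lambda(q_0\cdot ue)$. The table is *stable* if the following hold for all $u,v\in P$ and $a\in\Sigma$.

- **(T1)** $\mathit{row}(ua)$ is the row of some string in $P$.
- **(T2)** If $\mathit{row}(u)=\mathit{row}(v)$, then $\mathit{row}(ua)=\mathit{row}(va)$.
- **(T3)** If $\mathit{row}(u)$ is zero, then so is $\mathit{row}(ua)$.

A violation of (T1) is repaired by adding $ua$ to $P$. A violation of (T2) or (T3) at column $e$ is repaired by adding $ae$ to $E$.

A stable table defines a DFA $M$ whose states are the distinct rows of $P$. The initial state is $\mathit{row}(\varepsilon)$, the letter $a$ takes $\mathit{row}(u)$ to $\mathit{row}(ua)$, and a row is accepting if its entry at $\varepsilon$ is 1.

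**4.1.1. Proposition.** *Whatever strings are added to $P$ between repairs, the following hold.*

*(i) $P$ has at most $n_c$ distinct rows, repairs add at most $n_c$ strings to $P$, and $|E|\le 2n_c$.*

*(ii) $M$ agrees with $\mathcal A_c$ on every string whose prefixes all lie in $P$.*

*(iii) Up to renaming of states, $M$ changes only when the number of distinct rows grows.*

*(iv) If $P$ is live complete for some DFA $\mathcal B$ equivalent to $\mathcal A_c$, then $M$ is the canonical form of $\mathcal A_c$.*

**Proof.** (i) Strings with different rows reach inequivalent states. A repair of (T1) or (T2) increases the number of distinct rows of $P$. A repair of (T3) increases the number of distinct nonzero rows. Neither number ever decreases. There are therefore at most $n_c-1$ repairs of the first two kinds and at most $n_c$ of the third.

(ii) By induction on length, such a string $u$ takes $M$ to $\mathit{row}(u)$.

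(iii) If the number is unchanged, representatives of the old rows still represent all rows. Equality of new rows implies equality of old rows, so the transitions between representatives are unchanged.

(iv) For a state $q$ of $\mathcal B$, let $\varphi(q)\in\{0,1\}^E$ record which strings of $E$ are accepted from $q$. If $q$ is live, it is reached by some $u\in P$. Then $\varphi(q)=\mathit{row}(u)$ and $\varphi(q\cdot a)=\mathit{row}(ua)$.

If $\mathcal B$ has dead states, one of them is reached by $P\cup P\Sigma$. The zero row is then a state of $M$ by (T1), and it is absorbing by (T3).

Thus $\varphi$ maps $\mathcal B$ onto $M$, preserving the initial state, transitions and acceptance. States with different images are inequivalent, so $M$ is canonical. ∎

### 4.2 Sample Completion

The idea is to walk backwards from a missed state. If every missed state has at least $\sigma$ incoming transitions, then a backward path can be given the same probability as the corresponding forward word. It remains to show that the backward walk soon meets the sample.

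**4.2.1. Lemma.** *Let $U$ and $R$ partition the vertices of a finite directed multigraph. Suppose that each vertex of $U$ has exactly $\sigma$ outgoing edges, at most $\sigma$ incoming edges from $U$, and a path of length at most $\rho$ to $R$. Then the simple random walk from any vertex of $U$ reaches $R$ in at most $\sigma\rho|U|$ steps on average.*

**Proof.** Stop the walk when it reaches $R$. For $v\in U$, let $f(v)$ be the expected number of visits to $v$. This is finite because $R$ can be reached from every vertex. Put $f=0$ on $R$. An edge with tail $v$ is traversed $f(v)/\sigma$ times on average.

We claim that $f(x)\le f(y)+\sigma$ for every edge $x\to y$. Put $\theta=f(y)$, and assume $f(x)>\theta$. Let $X=\{v:f(v)>\theta\}$, which is a subset of $U$. Let $O$ be the set of edges leaving $X$, and let $I$ be the set of edges from $U\setminus X$ into $X$.

If $i$ edges lie inside $X$, then $|O|=\sigma|X|-i$ and $|I|\le\sigma|X|-i$. Hence $|I|\le|O|$. The walk leaves $X$ at most once more than it enters $X$, so
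$$\sum_{e\in O}f(\mathrm{tail}\,e)\;\le\;\sigma+\sum_{e\in I}f(\mathrm{tail}\,e)\;\le\;\sigma+\theta|O| .$$
Thus $\sum_{e\in O}(f(\mathrm{tail}\,e)-\theta)\le\sigma$. Every term is positive, and the edge $x\to y$ belongs to $O$. This proves the claim.

Following a path to $R$ now gives $f(v)\le\sigma\rho$ for all $v$. The expected number of steps is $\sum_{v\in U}f(v)$. ∎

**4.2.2. Completion Lemma.** *Let $R$ and $U$ be disjoint sets of states of a DFA, with $|U|\le d$. Suppose that each state of $U$ has at least $\sigma$ incoming transitions from $R\cup U$, and can be reached from $R$ by at most $\rho$ transitions that all end in $U$. Then, for each $q\in U$ and a random suffix $w$,*
$$\sum_{p\in R}\Pr[p\cdot w=q]\;\ge\;\frac1{2T}.$$

**Proof.** For each $v\in U$, select exactly $\sigma$ incoming transitions from $R\cup U$. Include the last transition of a shortest path from $R$ to $v$ through $U$. Reverse all selected transitions.

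The resulting multigraph satisfies the hypotheses of Lemma 4.2.1. In particular, the edges entering a vertex are reversed transitions out of that state, so there are at most $\sigma$ of them. By Markov's inequality, the walk from $q$ reaches $R$ within $T=2\sigma\rho d$ steps with probability at least $1/2$.

A walk that first reaches $R$ at step $j$ has probability $\sigma^{-j}$. Read backwards, it gives a pair $(p,w)\in R\times\Sigma^j$ with $p\cdot w=q$. Different walks give different pairs, since the DFA is deterministic. Therefore
$$\sum_{p\in R}\ \sum_{j=1}^{T}\sigma^{-j}\,\big|\{w\in\Sigma^j:p\cdot w=q\}\big|\;\ge\;\frac12 .$$
Dividing by $T$ gives the result. ∎

Completion makes no queries, so it can be combined with other methods. After extending the sample by all words of length at most $j$, only the deficient states need to lie within distance $j$ of the original sample. For the weighted version of ID [6], it is enough that $R\cup U$ spans the state space. The lemma can also be applied to a sub-alphabet, for example to exclude a reset input.

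### 4.3 Correctness of DKL

**4.3.1. Correctness Theorem.** *For each $c$, fix any DFA $\mathcal B_c$ equivalent to $\mathcal A_c$, such as $\mathcal A_c$ itself or its canonical form. The strings $s_t$ may be chosen adaptively.*

*(i) Each $M_t^c$ has at most $n_c$ states and agrees with $\mathcal A_c$ on $\mathit{Pref}(S_t)$.*

*(ii) With probability at least $1-\eta$, the following holds for all $t$ and $c$: if $S_t$ is $(d,\rho)$-deficit complete for $\mathcal B_c$, then $M_t^c$ is the canonical form of $\mathcal A_c$. For $d=0$ this holds with certainty.*

*(iii) Up to round $t$, the tables use at most*
$$\sum_{c=1}^k 2(\sigma+1)\,n_c\,\big(N_t(J_t+1)+2n_c\big)$$
*queries. If $S_t$ is $(d,\rho)$-deficit complete for every $\mathcal B_c$, this number is*
$$O\Big(\sigma N_t\,n_*\Big(1+\sigma\rho d\,\log\frac{k(N_t+d)}{\eta}\Big)\Big).$$

**Proof.** Part (i) follows from Proposition 4.1.1(i) and (ii).

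(ii) By Proposition 4.1.1(iv), it suffices to show that $P_c$ is live complete for $\mathcal B_c$. This is immediate when $d=0$, so let $d\ge1$.

Fix $c$ and a live state $q$ of $\mathcal B_c$. Let $L$ be the number of live states of $\mathcal B_c$. Number all draws of suffixes in chronological order, and suppose that draw $i$ is made for the prefix $u_i$. Let $x_i$ be the probability that $u_iw$ reaches $q$ for a fresh random suffix $w$. The value $x_i$ is determined before draw $i$ is made.

Put $Z_i=\exp(x_1+\dots+x_i)$ if the first $i$ draws all miss $q$, and $Z_i=0$ otherwise. Since $(1-x)e^x\le1$, this is a nonnegative supermartingale with $Z_0=1$. The maximal inequality for such supermartingales gives
$$\Pr\big[Z_i\ge kL/\eta\text{ for some }i\big]\le\frac{\eta}{kL}.\tag{1}$$

Suppose that $S_t$ is $(d,\rho)$-deficit complete for $\mathcal B_c$, but $P_c$ does not reach $q$ after round $t$. Let $R$ be the set of states reached by $\mathit{Pref}(S_t)$, and let $U$ be the set of the remaining live states. Then $q\in U$. Predecessors of live states are live, so Lemma 4.2.2 applies.

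Each state of $R$ is reached by a prefix for which $J_t$ suffixes have been drawn. Also $L\le N_t+d$. Summing over the draws made so far,
$$\sum_i x_i\;\ge\;\frac{J_t}{2T}\;\ge\;\ln\frac{kL}{\eta}.$$
All these draws missed $q$, so the event in (1) has occurred. A union bound over the $L$ live states and the $k$ projections completes the proof.

(iii) Step 2 puts at most $N_t(J_t+1)$ strings into $P_c$, and repairs add at most $n_c$. Each string added in Step 4 violates (T2), and so leads to a new distinct row. There are at most $n_c$ such strings. The table needs answers on $(P_c\cup P_c\Sigma)E_c$, and $|E_c|\le2n_c$. This gives the first bound.

For a deficit complete sample, $n_c\le N_t+d+1$. Since $J_t\ge d$, the second bound follows. ∎

Taking $d=0$ and $\mathcal B_c=\mathcal A_c$ recovers the guarantee of [15, Theorem 4.2.6].

## 5 Subdirect Product Construction

As in IKL, the hypothesis $H_t$ is the reachable part of the product of the current DFA. If some of them are wrong, this product can be much larger than the target. We prevent this by checking a few random states while the product is being built.

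If the total number of distinct rows has not grown since the last output, the previous product is reused, as Proposition 4.1.1(iii) allows. Otherwise Step 4 proceeds as follows.

1. Search the product breadth first, one state at a time. Record an access string for each state discovered.
2. Hold a *checkpoint* whenever the number of discovered states reaches a power of two, and also when the search ends.
3. At the $i$-th checkpoint of the whole execution, choose $\lceil\log_2(2i^2/\eta)\rceil$ discovered states uniformly and independently. A state $(h_1,\dots,h_k)$ with access string $u$ *passes* if the row of $u$ in table $c$, obtained by queries, equals $h_c$ for every $c$.
4. If a state fails at coordinate $c$, find a prefix $va$ of $u$ such that the $c$-th DFA predicts the row of $v$ correctly and the row of $va$ incorrectly. Add $v$ to $P_c$, make the table stable, and restart the search.

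The prefix in item 4 exists because the row of $\varepsilon$ is predicted correctly. It is found by binary search, as in [14]. Adding $v$ violates (T2), so the number of distinct rows grows. The construction therefore terminates.

**5.1. Theorem.** *If every $M_t^c$ is the canonical form of $\mathcal A_c$, then $H_t$ is the canonical form of $\mathcal A$. Moreover, for any stream, the following hold together with probability at least $1-\eta$.*

*(i) Every $H_t$ has fewer than $2n$ states.*

*(ii) The checkpoints and binary searches use $O\big(n_*^2\log(2n)\log(2n_*/\eta)\big)$ queries in total.*

*(iii) DKL runs in time polynomial in $\sigma,k,l,N_l,d,\rho,n$ and $\log(1/\eta)$.*

**Proof.** The reachable product of the canonical projections is equivalent to $\mathcal A$. Two different tuples differ in some coordinate, where they are inequivalent. So the product is canonical.

For fixed tables, the $k$-tuple of rows of a string $u$ depends only on the state that $u$ reaches in the canonical form of $\mathcal A$. It takes at most $n$ values, so at most $n$ product states can pass.

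If at least $2n$ states have been discovered at checkpoint $i$, then all chosen states pass with probability at most $\eta/(2i^2)$. These bounds sum to less than $\eta$. Assume from now on that no such checkpoint is passed.

The checkpoint at the end of the search gives (i). There is a power of two in $[2n,4n)$, so every search discovers fewer than $4n$ states. Its access strings are therefore shorter than $4n$.

Each search starts with more distinct rows than the previous one, so there are at most $n_*$ searches. Each has $O(\log(2n))$ checkpoints. Since $n\le\prod_c n_c\le2^{n_*}$, every checkpoint index is $O(n_*^2)$. Checking one state takes at most $2n_*$ queries, and a binary search takes $O(n_*\log(2n))$. This proves (ii).

The tables, their strings and the searches all have polynomial size, and there are polynomially many repairs. This proves (iii). ∎

## 6 Lower Bounds

We first show that condition (i) of Definition 2.2 tolerates no exception. We then bound the number of queries needed when the condition holds.

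### 6.1 Missing One Deficient State

We use a standard counting argument.

**6.1.1. Lemma.** *Suppose that $K$ pairwise inequivalent targets share a sample. Suppose also that each query has a default answer, from which at most one target deviates. Then a randomised learner making at most $b$ queries identifies a uniformly chosen target with probability at most $(b+1)/K$.*

**Proof.** Fix the learner's random choices and give it the default answers. At most $b$ targets deviate on the queries it asks. All other targets receive the same hypothesis, which is correct for at most one of them. ∎

Consider a combination lock in which, at each stage, one of the letters $0,1$ advances, the other leads to a dead state, and all further letters loop. Every stage after the first has in-degree at least $\sigma-1$. Thus the threshold $\sigma$ in Definition 2.1 cannot be lowered.

That lock has many deficient states. To leave only one of them unreached, we make a wrong letter move the lock two stages back. A query can now recover from its mistakes, and we must show that this does not help.

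Let $\nu(i)$ be the exponent of 2 in the positive integer $i$. Fix $m\ge2$ and a secret $s\in\{0,1\}^m$, and put $s_i=0$ for $i>m$. For all $i\ge1$ define
$$\mathit{key}_s(i)=\Big(i\bmod16,\ \ \big\lfloor i/16^{\nu(i)}\big\rfloor\bmod16,\ \ s_i\Big).$$
The alphabet consists of the 512 triples in $\{0,\dots,15\}^2\times\{0,1\}$, called *active* letters, and 512 further *idle* letters.

The DFA $\mathcal L_s$ has states $1,\dots,3m$ and a dead state. The initial state is 1, and only $3m$ is accepting.

- In a state $i<3m$, the letter $\mathit{key}_s(i)$ leads to $i+1$. Every other active letter leads to $i-2$, or to the dead state if $i\le2$. Idle letters loop.
- In state $3m$, active letters lead to $3m-2$ and idle letters lead to $3m-1$.

**6.1.2. Lemma.** *If $s\ne s'$, then no string visits state $3m$ in both $\mathcal L_s$ and $\mathcal L_{s'}$, even at different times.*

**Proof.** We follow the two runs together. A *cell* is a pair $(x,y)$ of positive integers with $x\equiv y\pmod 3$. Its *height* is $x+y$, and its *diagonal* is $(x-y)/3$. It is *blocked* if $\mathit{key}_s(x)\ne\mathit{key}_{s'}(y)$. A *path* is a finite sequence of cells related by the following moves:

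- an *advance* $(+1,+1)$, allowed only from an unblocked cell;
- a *retreat* $(-2,-2)$;
- a *shift* $(+1,-2)$ or $(-2,+1)$, which changes the diagonal by 1 and lowers the height by 1.

Suppose a string visits $3m$ in both automata. Until the first such visit, neither run is dead. Omitting idle letters, the two runs form a path from $(1,1)$ to a cell with a coordinate equal to $3m$. We show that no such path exists.

*Blocked cells.* If $16\nmid e$, every cell on diagonal $e$ is blocked, by the first components of the keys.

Now let $16^j\mid e$ and $16^{j+1}\nmid e$, where $j\ge1$. Take a cell on diagonal $e$ with $\nu(x)=j$. Since $2^{j+1}$ divides $x-y=3e$, we also have $\nu(y)=j$. Moreover,
$$\lfloor x/16^j\rfloor-\lfloor y/16^j\rfloor=3e/16^j\not\equiv0\pmod{16},$$
so the cell is blocked. Hence any $2^{j+1}$ consecutive cells on this diagonal include a blocked cell.

*Legs.* A *$j$-leg* is a path that starts with a shift from a diagonal divisible by $16^j$, and ends the next time it is on such a diagonal. Put
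$$c_j=1-\sum_{i=1}^{j-1}4\cdot8^{-i}>\frac37 .$$
We prove the following by induction on $j\ge1$.

> $(A_j)$ A $j$-leg from diagonal $e$ to diagonal $e'$ lowers the height by at least $c_j|e-e'|$.

First note that $(A_j)$ implies the following.

> $(B_j)$ Suppose a path starts and ends on a diagonal $e$ divisible by $16^j$, and meets no other such diagonal. If it starts at or below a blocked cell of $e$, then it ends at or below that cell.

Indeed, such a path consists of advances and retreats on $e$, and of $j$-legs from $e$ to $e$. Only the advances raise the height. They move one cell at a time and cannot start at the blocked cell.

**Basis.** After its first shift, every move of a 1-leg starts on a diagonal not divisible by 16. So the leg contains no advance. It contains at least $|e-e'|$ shifts, which gives $(A_1)$.

**Induction Step.** Consider a $(j+1)$-leg from $e$ to $e'$. If it is also a $j$-leg, apply $(A_j)$. Otherwise, cut it at its visits to diagonals divisible by $16^j$. Let $r$ be the number of resulting $j$-legs whose two ends lie on different diagonals. These include the first and last pieces. Each changes the diagonal by exactly $16^j$ and lowers the height by at least $c_j16^j$.

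Between these $r$ legs lie $r-1$ possibly empty subpaths of the kind described in $(B_j)$. Their diagonals are divisible by $16^j$ but not by $16^{j+1}$. By $(B_j)$ and the spacing of blocked cells, each raises the height by less than $2^{j+2}$. The total loss of height is therefore at least
$$r\,(c_j16^j-2^{j+2})\;=\;c_{j+1}\,r\,16^j\;\ge\;c_{j+1}|e-e'| .$$
This proves $(A_{j+1})$.

*Conclusion.* Take any path from $(1,1)$ to $(x,y)$, where by symmetry $x\ge y$. Append $(x-y)/3$ shifts $(-2,+1)$. The extended path ends at $(z,z)$, where $z=(x+2y)/3$.

Choose $j$ so large that 0 is the only diagonal divisible by $16^j$ that this path meets. Choose $i\le m$ with $s_i\ne s'_i$. The cell $(i,i)$ is blocked, so $(B_j)$ gives $z\le i\le m$. Hence $x\le3m-2y<3m$. ∎

**6.1.3. Sharpness Theorem.** *For each $m\ge2$, there are $2^m$ canonical DFA over a fixed alphabet of 1024 letters, each with $3m+1$ states, such that:*

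*(i) in each of them the empty sample misses exactly one deficient state;*

*(ii) any learner that identifies each of them from the empty sample with probability at least $1/2$ makes at least $2^{m-1}-1$ queries in the worst case.*

*This holds even if a query also returns the outputs on all its prefixes.*

**Proof.** Take the automata $\mathcal L_s$. All states are reachable, and state $i$ is at distance $3m-i$ from acceptance, so $\mathcal L_s$ is canonical. Its unique shortest accepted string determines $s$, so the automata are pairwise inequivalent.

A state $i$ with $2\le i\le3m-3$ has one incoming transition from $i-1$, another 511 from $i+2$, and 512 loops. Its in-degree is 1024. States $3m-2$ and $3m-1$ have in-degree 1025, and the dead state has 1024 loops. State 1 is reached by $\varepsilon$. The remaining state $3m$ has in-degree 1. This proves (i).

For (ii), apply Lemmas 6.1.1 and 6.1.2, with all outputs zero as the default answer. ∎

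### 6.2 The Number of Queries

**6.2.1. Proposition.** *Let $\sigma\ge3$, $1\le d\le r$ and $1\le h\le r\le2^h$. There is a sample with $N=2^{h+1}+r$ prefixes, and a family of DFA with at most $3r+3$ states for which it is $(d,d)$-deficit complete, such that identification with probability $1/2$ needs $\Omega(\sigma^2dNr)$ queries.*

**Proof.** Let $0,1,2\in\Sigma$. A target is specified by $x\in\{0,1\}^h$, letters $a\in\Sigma$ and $b\in\Sigma\setminus\{0\}$, and integers $1\le j\le d$ and $1\le i\le r$. Its transitions are as follows.

- A path from the initial state reads $x$ and then $a$, ending in a state $y_1$.
- The letter $b$ leads through $y_1,\dots,y_j$ and from $y_j$ to $z_i$. Other letters loop on $y_1,\dots,y_j$.
- The letter $0$ leads through $z_r,z_{r-1},\dots,z_0$. Only $z_0$ is accepting.
- The letter $2$ takes the initial state to $z_r$.

All other transitions lead to a dead state. There are at most $h+d+r+3$ states.

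The prefixes of the sample $\{0,1\}^h\cup\{2\,0^r\}$ reach every live state except $y_1,\dots,y_j$. These have in-degree $\sigma$, so the sample is $(d,d)$-deficit complete.

Apart from $2\,0^r$, the target accepts exactly the strings $xaw0^i$ in which $w$ ends in $b$ and contains $j$ occurrences of $b$. Any such string determines $x,a,i,b$ and $j$. Lemma 6.1.1 therefore applies with $K=2^h\sigma(\sigma-1)dr$, the default language being $\{2\,0^r\}$. Finally, $2^h\ge N/3$. ∎

On this family, the bound of Theorem 4.3.1(iii) is optimal up to the factor $\rho$ and the logarithm.

## 7 Certifying Convergence

Convergence of IKL is estimated heuristically in [15, Section 7]. Under deficit completeness it can be certified by a test suite of polynomial size. For unrestricted implementations, complete test suites are exponential in the number of extra states [18].

**7.1. Corollary.** *Let $M$ be a DFA, and let $S$ be a sample whose $N$ prefixes are live complete for $M$. Let $1\le\rho\le d$. There is a set of tests, of total length polynomial in $\sigma$, $N$ and $d$, with the following property. Every DFA for which $S$ is $(d,\rho)$-deficit complete, and which agrees with $M$ on these tests, is equivalent to $M$.*

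**Proof.** Merging the dead states of such a DFA changes neither its language nor the in-degree of any live state. We may therefore assume that it has at most $K=N+d+1$ states. Up to isomorphism there are at most $F=K\,2^KK^{\sigma K}$ such DFA.

Extend each prefix of $S$ by $J=\lceil2T\ln(2dF)\rceil$ independent random suffixes. Let $P$ consist of the prefixes and their extensions. By Lemma 4.2.2, a given unreached live state of a given DFA is missed with probability at most $e^{-J/2T}\le1/(2dF)$. So with probability at least $1/2$, the set $P$ is live complete for all these DFA at once. Fix such a set $P$.

Run the table algorithm on $M$ starting from $P$, and take its queries as the tests. Any DFA in the class that gives the same answers produces the same stable table. By Proposition 4.1.1(iv), that table defines the canonical form of both automata. ∎

## 8 Conclusions

The live completeness hypothesis in the correctness theorem for IKL can be replaced by coverage of the live states of in-degree less than $|\Sigma|$. The remaining states are found at polynomial cost, while omitting even one deficient state can make the cost exponential. The improvement uses randomness and a bound on the number of missed states. It does not reduce the coverage needed for a target whose live states are all deficient.

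Three questions remain open. First, with $\rho=d$, our upper bound is nearly quadratic in $d$ and our lower bound is linear. Second, Corollary 7.1 does not give an explicit deterministic completion. Third, the missed state in Theorem 6.1.3 has in-degree 1, and we do not know the cost of missing a single state of in-degree $\sigma-1$.
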